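# The sharp order of strong convergence of Armijo-type inertial subgradient extragradient methods for Hölder operators under error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two Armijo-type algorithms of Tan, Li and Qin for pseudomonotone variational inequalities. The operator is assumed to be $\nu$-Hölder, with a unique solution satisfying an error bound of order $m\ge1$, where $(\nu,m)\ne(1,1)$. For anchoring weights $\varphi_n=(n+1)^{-\sigma}$, $0<\sigma\le1$, the error is $O(\varphi_n^{\nu/(2m-\nu)})$. Our main result is that this order cannot be improved. Given the line search parameters and a lower bound on the relaxation, we construct a single operator on $\mathbb R^3$ for which the reverse inequality holds at every iteration. It holds for the contractions $f(x)=\rho x$, all admissible inertia and nonincreasing weights, and all sufficiently distant starting points in almost every direction. For $m=1$ the operator is monotone and has a Lipschitz inverse. On such problems, a variant whose weights follow the step sizes improves the best error from $N^{-\nu/(2-\nu)}$ to $O(N^{-\nu})$.

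**Keywords.** Variational inequality; Subgradient extragradient method; Armijo step size; Hölder continuity; Error bound; Lower bound.

**Mathematics Subject Classification.** 47J20; 47J25; 65K15.

## 1. Introduction

This paper concerns the speed of two strongly convergent methods for the problem

$$\text{find } p\in C \text{ such that } \langle Mp,x-p\rangle\ge0\quad\forall x\in C, \tag{VIP}$$

where $C$ is a nonempty closed convex set in a real Hilbert space $\mathscr H$ and $M:\mathscr H\to\mathscr H$.

Korpelevich's extragradient method [1] projects onto $C$ twice per iteration. Censor, Gibali and Reich [2] replaced the second projection by one onto a half-space. Cai, Dong and Peng [3] combined this with a viscosity step and an Armijo test in inner product form. Tan, Li and Qin [4, Algorithms 3.1 and 3.2] then gave inertial viscosity and Mann versions, and proved strong convergence for a class of uniformly continuous pseudomonotone operators.

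Both versions pull the iterate towards an anchor with a weight $\varphi_n$ prescribed in advance, while the step size comes from backtracking. The evidence for their speed is numerical. In all four examples of [4, Section 4] the anchor is itself a solution, so those examples do not show what anchoring costs.

Rates are known for neighbouring methods. Without an anchor, Dang and Lan [5] obtained the rate $O(N^{-\nu/2})$ for approximate solutions with $\nu$-Hölder operators, and Golowich et al. [6] proved an $N^{-1/2}$ lower bound for constant steps. Adaptive steps for locally Lipschitz operators are treated in [7]. Suitable anchoring gives residuals of order $1/N$, up to logarithms, for monotone Lipschitz operators [8, 9]. Sun, Zhang and Zhao [10] retain this rate with a line search, and their restarted method also converges without Lipschitz continuity. These results do not give the order of norm convergence of the algorithms in [4].

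We determine that order for $\nu$-Hölder operators under an error bound of order $m$, with $(\nu,m)\neq(1,1)$. For the weights $\varphi_n=1/(n+1)$ used in [4], the results are as follows.

1. The error is $O(n^{-\nu/(2m-\nu)})$ (Theorem 3.1). This follows from a standard error bound argument; compare [11].
2. With $f(x)=\rho x$ and sufficiently distant starting points in almost every direction, one fixed problem in $\mathbb R^3$ attains this order at every iteration (Theorem 3.2). The problem does not depend on the number of iterations, the weights or the inertia. It is pseudomonotone, and monotone if $m=1$.
3. For monotone problems with a Lipschitz inverse, a variant with step-dependent weights has best error $O(N^{-\nu})$ (Theorem 3.3).

The example consists of a rotating plane and one stiff coordinate. Backtracking keeps the stiff coordinate near the limit of stability, much as in the phenomenon reported for gradient descent in [12]. This lets us prescribe the step size, up to constants, as a function of the angle of rotation. The iterates linger where the anchor pushes them away from the solution and pass quickly where it pushes them back. We measure the net effect with a corrected Lyapunov function, as in the method of averaging [13].

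Section 2 collects the tools. Section 3 proves the three theorems, and Section 4 applies them to parameter choice and line search cost. Section 5 states what remains open.

## 2. Preliminaries

The operator $M$ is *monotone* if $\langle Mx-My,x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$. Write $P_C$ for the metric projection and $N_C$ for the normal cone, and set

$$\mathcal A=M+N_C,\qquad \operatorname{res}(y)=\operatorname{dist}(0,\mathcal Ay)\quad(y\in C).$$

Projections are firmly nonexpansive. If $M$ is continuous and monotone, then $\mathcal A$ is maximal monotone, so $\mathcal A+\epsilon I$ has a unique zero for every $\epsilon>0$ [14]. We will use the identity

$$\|q-p-\Delta\|^2=\|q-p\|^2+\|q-y-\Delta\|^2-\|q-y\|^2-2\langle\Delta,y-p\rangle. \tag{2.1}$$

The letters $c,K$ denote positive constants, independent of $n$, that may change from line to line.

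The first lemma is well known; compare [4, Lemma 2.1].

**Lemma 2.1.** *For $q,g\in\mathscr H$, let $d(\chi)=\|q-P_C(q-\chi g)\|$. On $(0,\infty)$, $d(\chi)$ is nondecreasing and $d(\chi)/\chi$ is nonincreasing.*

*Proof.* Monotonicity of $N_C$ and the Cauchy–Schwarz inequality give $(d(\chi)-d(\chi'))(d(\chi)/\chi-d(\chi')/\chi')\le0$. Both assertions follow. □

**Lemma 2.2.** *Let $F:\mathbb R^3\to\mathbb R^3$ be continuous, and locally Lipschitz away from $0$. If the symmetric part of its Jacobian is positive semidefinite almost everywhere, then $F$ is monotone.*

*Proof.* If the segment $[x,y]$ avoids $0$, mollify $F$ near it and integrate along it to get $\langle Fx-Fy,x-y\rangle\ge0$. Such pairs $(x,y)$ are dense. □

## 3. Main results

We use the following conditions.

**(A1)** $M$ is pseudomonotone, and $\|Mx-My\|\le L(\|x-y\|^\nu+\|x-y\|)$ on $\mathscr H$, where $0<\nu\le1$.

**(A2)** (VIP) has a solution $p$, and $\operatorname{res}(y)\ge c\min\{1,\|y-p\|\}^m$ for all $y\in C$, where $m\ge1$.

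**(A3)** $f:\mathscr H\to\mathscr H$ is a $\rho$-contraction with $0\le\rho<1$, and $0<\tau\le\tau_n\le1$.

**(A4)** $\{\varphi_n\}\subset(0,1)$ is nonincreasing, $\varphi_n\to0$, $\sum\varphi_n=\infty$, and $0\le\varepsilon_n=o(\varphi_n)$.

Condition (A2) makes the solution unique. Put

$$\alpha=\frac m\nu-1,\qquad \kappa=\frac m\nu-m,\qquad \lambda=1+2\alpha=\frac{2m-\nu}{\nu}. \tag{3.1}$$

### 3.1. The algorithm and an upper bound

**Algorithm 3.1.** Take $\theta,\delta>0$, $\ell,\eta\in(0,1)$ and $x_0,x_1\in\mathscr H$.

**Step 1.** Set $q_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$, or $\theta_n=\theta$ if $x_n=x_{n-1}$.

**Step 2.** For $\chi=\delta,\delta\ell,\delta\ell^2,\dots$, compute

$$y=P_C(q_n-\chi Mq_n),\qquad z=P_T(q_n-\chi My),$$

where $T=\{x:\langle q_n-\chi Mq_n-y,x-y\rangle\le0\}$. Let $(\chi_n,y_n,z_n)$ be the first trial satisfying

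$$\chi\langle My-Mq_n,y-z\rangle\le\frac\eta2\left(\|q_n-y\|^2+\|y-z\|^2\right). \tag{3.2}$$

**Step 3.** Set $v_n=q_n+\tau_n(z_n-q_n)$ and $x_{n+1}=\varphi_nf(v_n)+(1-\varphi_n)v_n$.

**Remark 3.1.** The choice $\tau_n=1$ gives Algorithm 3.1 of [4]. The choice $f=0$, $\tau_n=\sigma_n/(1-\varphi_n)$ gives Algorithm 3.2 of [4], with Mann parameters $\sigma_n$. We omit the test for an exact solution, which is never met in our lower bound. The only property of the inertia that we use is $\|q_n-x_n\|\le\varepsilon_n$.

Write $d_n=\|q_n-y_n\|$, $e_n=\|q_n-p\|$ and $\gamma=\sqrt{\eta/(2-\eta)}<1$.

**Lemma 3.1.** *Under (A1) and (A2), Step 2 terminates, and the following hold.*

(i) *$z_n=q_n-\chi_ng_n$ for some $g_n\in\mathcal Ay_n$, and $\|z_n-y_n\|\le\gamma d_n$.*

(ii) *$\|v_n-p\|^2\le e_n^2-\tau_n(1-\gamma^2)d_n^2$.*

(iii) *If $\{q_n\}$ is bounded, then $d_n\ge ce_n^{m/\nu}$ and $\chi_n\ge ce_n^\kappa$.*

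*Proof.* If $q_n=p$, the first trial is accepted. Otherwise, a rejected trial with $d=\|q_n-y\|$ satisfies $\chi\|My-Mq_n\|>\eta d$, and hence

$$\eta<\chi L(d^{\nu-1}+1). \tag{3.3}$$

By Lemma 2.1, $d/\chi$ is bounded below as $\chi\downarrow0$. Thus (3.3) fails for small $\chi$.

(i) The projection onto $T$ subtracts a nonnegative multiple of $q_n-\chi_nMq_n-y_n\in N_C(y_n)$, which gives $g_n$. Also $y_n=P_T(q_n-\chi_nMq_n)$. By firm nonexpansiveness, the left side of (3.2) is at least $\|y_n-z_n\|^2$. This gives the second assertion.

(ii) Pseudomonotonicity gives $\langle g_n,y_n-p\rangle\ge0$. Apply (2.1) with $\Delta=\chi_ng_n$, and then use convexity of the squared norm.

(iii) By (ii), $\{d_n\}$ and $\{y_n\}$ are bounded. If $\chi_n<\delta$, apply (3.3) to the trial $\chi_n/\ell$, for which $d\ge d_n$. This gives $d_n/\chi_n\le Kd_n^\nu$, which also holds if $\chi_n=\delta$. Therefore

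$$c\|y_n-p\|^m\le\operatorname{res}(y_n)\le d_n/\chi_n+\|My_n-Mq_n\|\le Kd_n^\nu .$$

It follows that $e_n\le Kd_n^{\nu/m}$ and $\chi_n\ge cd_n^{1-\nu}\ge ce_n^\kappa$. □

**Theorem 3.1.** *Under (A1)–(A4), Algorithm 3.1 satisfies*

$$\|x_n-p\|+\|q_n-p\|\le K\left(\varphi_{\lceil n/2\rceil}+\frac1n\right)^{1/\lambda}.$$

*Proof.* Since $\varepsilon_{n+1}\le K\varphi_n$, we have

$$e_{n+1}\le(1-(1-\rho)\varphi_n)\|v_n-p\|+K\varphi_n .$$

By Lemma 3.1(ii), $e_n$ is therefore bounded by some $\bar e>0$. Parts (ii) and (iii) give $\|v_n-p\|\le e_n-ce_n^\lambda$, so

$$e_{n+1}\le e_n-ce_n^\lambda+K\varphi_n. \tag{3.4}$$

Fix $n\ge2$ and $j_0=\lceil n/2\rceil$. With the constants of (3.4), define $E$ by $cE^\lambda=K\varphi_{j_0}+4\bar e/n$.

For $j\ge j_0$, the inequality $e_j\ge E$ implies $e_{j+1}\le e_j-4\bar e/n$. This cannot happen for all $j_0\le j<n$, because $n-j_0\ge n/3$. On the other hand, $e_j<E$ implies $e_{j+1}\le E+K\varphi_{j_0}$. Together these facts give $e_n\le E+K\varphi_{j_0}$. Finally, $\|x_n-p\|\le e_n+\varepsilon_n$. □

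### 3.2. Construction of the operator

Fix $\nu,m,\delta,\ell,\eta,\tau$ with $(\nu,m)\ne(1,1)$, so that $\alpha>0$. The construction depends only on these six numbers.

Let $\gamma_1=(1+\gamma)/2$. Choose $W''\ge1$ such that $\gamma_2:=\gamma_1\sqrt{1+(W'')^{-2}}<1$, and set

$$X_-=\frac{\ell\gamma}2,\qquad W'=\frac{X_-}2,\qquad W_-=\frac{W'}4,\qquad X_+=\sqrt{1+W_-^{-2}},$$

$$G_+=1+2X_+^2,\qquad W_+=2G_+W'',\qquad k_0=8(1+W_+),\qquad c_1=\frac{\tau X_-(1-\gamma_2)}2 .$$

Then $X_+>2$ and $c_1\le\tau/8$.

Choose a smooth $2\pi$-periodic function $\Psi$ with $\Psi'(\phi)=-1$ for $\pi/4\le|\phi|\le\pi$. Put $J=\max|\Psi'|$ and $Q=2^\lambda$, and define $k_1>k_0$ by

$$\tau X_-k_1^\alpha=16JQ\,X_+(2k_0)^\alpha. \tag{3.5}$$

Choose a smooth $2\pi$-periodic function $k$ with values in $[k_0,k_1]$, equal to $k_0$ for $|\phi|\le\pi/4$ and to $k_1$ for $\pi/3\le|\phi|\le\pi$. Let $L_k$ be a Lipschitz constant of $\zeta\mapsto k(\arg\zeta)|\zeta|$. Put $t=\delta/2$ and $D=t\alpha^2L_k^2k_1^\alpha$.

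The last parameter is $\Omega>0$, chosen sufficiently small in terms of all the preceding ones. For $x=(\zeta,w)\in\mathbb C\times\mathbb R=\mathbb R^3$, define

$$R(\zeta)=\Omega k(\arg\zeta)|\zeta|,\qquad S(x)=\min\bigl\{1,\max\{R(\zeta),|w/t|^{\nu/m}\}\bigr\},$$

$$\mu(a)=D\Omega^2\min\{1,\Omega a\}^\alpha,\qquad h(x)=\frac{w}{tS(x)^\alpha},\qquad h(0)=0.$$

The problem is given by $C=\mathbb R^3$, $p=-(1,1)$ and

$$F(x)=\bigl((i\Omega+\mu(|\zeta|))\zeta,\ h(x)\bigr),\qquad M(p+x)=S(x)^{m-1}F(x). \tag{3.6}$$

Write $M=(M_1,M_2)$. Then $M_2(p+x)=S(x)^{-\kappa}w/t$. For fixed $\zeta$, its absolute value increases with $|w|$, since it is continuous and piecewise proportional to $|w|$ or $|w|^\nu$.

**Lemma 3.2.** *For small $\Omega$, the operator $M$ satisfies (A1) and (A2). If $m=1$, it is monotone and $\|Mx-My\|\ge c\|x-y\|$ for all $x,y$.*

*Proof.* Take $(1+\alpha)D\Omega\le1/2$ and $\Omega t\le1$. Where $S<1$ we have

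$$\Omega|\zeta|\le S,\qquad |w|\le tS^{1+\alpha},\qquad |\nabla_\zeta S|\le L_k\Omega,\qquad |\partial_wS|\le S^{-\alpha}/t. \tag{3.7}$$

Derivatives are understood almost everywhere. In particular $|h|\le S$ near $0$. Thus $F$ is continuous, and it is locally Lipschitz away from $0$.

*Monotonicity.* The Jacobian of $\zeta\mapsto\mu(|\zeta|)\zeta$ is symmetric, with eigenvalues in $[\mu,(1+\alpha)\mu]$. The term $i\Omega\zeta$ is skew. Moreover $\partial_wh\ge1/((1+\alpha)t)$, and $\nabla_\zeta h=0$ except where $S=R<1$. In that region,

$$|\nabla_\zeta h|\le\alpha L_k\Omega,\qquad \partial_wh=\frac1{tR^\alpha},\qquad \mu\ge D\Omega^2(R/k_1)^\alpha .$$

The choice of $D$ gives $|\nabla_\zeta h|^2\le\mu\,\partial_wh$. By Lemma 2.2, $F$ is monotone. Since $S>0$ away from $0$ and $F(0)=0$, the operator $M$ is pseudomonotone.

*Hölder continuity.* The product rule and (3.7) give

$$\|\partial_\zeta M\|\le K,\qquad \|\partial_wM\|\le KS^{-\kappa}\le K(1+|w|^{\nu-1}).$$

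Integrating in the two variables proves (A1).

*Error bound.* The derivative bounds for $F$ give

$$|F_1(x)-F_1(x')|\ge\frac\Omega2|\zeta-\zeta'|,\qquad |h(x)-h(x')|\ge\frac{|w-w'|}{(1+\alpha)t}-\alpha L_k\Omega|\zeta-\zeta'|.$$

Hence $\|Fx-Fx'\|\ge c\|x-x'\|$. Together with $S(x)\ge\min\{1,\Omega\|x\|/2\}$, this proves (A2). For $m=1$, $M$ is a translate of $F$. □

The example satisfies all the assumptions on the problem in [4, Theorems 3.1 and 3.2], since their weak lower semicontinuity condition is automatic in finite dimension.

### 3.3. The lower bound

For $x=(\zeta,w)$ with $\zeta\ne0$, put

$$s(\zeta)=\min\{1,R(\zeta)\},\qquad W(x)=\frac{|w|}{t\,s(\zeta)^\alpha\,\Omega|\zeta|}.$$

We have $S(x)=s(\zeta)$ whenever $W(x)\le k_0$ or $R(\zeta)\ge1$. Also

$$\left|\frac{s(\zeta')}{s(\zeta)}-1\right|\le L_k\frac{|\zeta'-\zeta|}{|\zeta|}. \tag{3.8}$$

Call $x$ *admissible* if $W(x)\in[W_-,W_+]$, or if $R(\zeta)\ge2$ and $w\ne0$. The next lemma shows that the line search increases $W$ when it is small and decreases it when it is large.

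**Lemma 3.3.** *Let $\Omega$ be small, and suppose that $q_n-p=(\zeta,w)$ is admissible. Write*

$$y_n-p=(\zeta',w'),\qquad v_n-p=(\tilde\zeta,\tilde w),\qquad X=\frac{\chi_n}{t\,s(\zeta)^\kappa},$$

*and let $W=W(\zeta,w)$ and $\tilde W=W(\tilde\zeta,\tilde w)$. Then the following hold.*

(i) *$X_-\le X\le X_+$, $|\tilde w|\ge|w|/2$, and both $\zeta'$ and $\tilde\zeta$ lie within $|\zeta|/8$ of $\zeta$.*

(ii) *$\frac13\le\tilde W/W\le\frac32G_+$. This ratio is at least $1+c_1/2$ if $W\le W'$, and at most $1-c_1/2$ if $W\ge W''$.*

(iii) *If $R(\zeta)\le1$, then, with a constant $K_0>0$ depending only on the construction,*

$$|\tilde\zeta-(1-i\vartheta)\zeta|\le K_0|\zeta|^\lambda,\qquad \vartheta=\tau_nXt\Omega R(\zeta)^\alpha .$$

*Proof.* Write $q=q_n$. Since $C=\mathbb R^3$, each trial has $z=q-\chi My$, and (3.2) is equivalent to

$$\|My-Mq\|\le\gamma\|Mq\|. \tag{3.9}$$

Below, the constants in $O(\Omega)$ are independent of $\Omega$, the point and the trial.

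Let $r=s(\zeta)^{m-1}\Omega|\zeta|$. Then $|M_1q|=(1+O(\Omega))r$ and $|M_2q|=Wr$. For now, use $X,\zeta',w'$ for an arbitrary trial $\chi\le\delta$. We have

$$\zeta'=(1+O(\Omega))\zeta,\qquad w'=(1-X)w.$$

Put $Y=XW/\sqrt{1+W^2}$.

Suppose first that $S(y-p)=s(\zeta')$. By (3.8),

$$M_1y=(1+O(\Omega))M_1q,\qquad M_2y=(1+O(\Omega))(1-X)M_2q. \tag{3.10}$$

Thus $\|My-Mq\|/\|Mq\|=Y+O(\Omega)(1+Y)$. The trial is accepted if $Y\le\gamma/2$ and rejected if $Y\ge\gamma_1$.

Suppose next that $S(y-p)\ne s(\zeta')$. Then $R(\zeta)<2$, so $W\le W_+$, and also $W(y-p)>k_0$. Since $|M_2|$ increases with the absolute value of the last coordinate,

$$|M_2y|\ge(1+O(\Omega))k_0r\ge2\|Mq\|,$$

and the trial is rejected. This case cannot occur when $Y\le\gamma/2$, because then $W(y-p)\le2|1-X|W\le2(2W_++1)<k_0$.

Now take the accepted trial. It satisfies (3.10) and $Y<\gamma_1$. Either $\chi_n=\delta$, in which case $X\ge2$, or $\chi_n/\ell$ was rejected, in which case $Y>\ell\gamma/2$. Hence

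$$\min\left\{2,X_-\sqrt{1+W^{-2}}\right\}\le X\le\gamma_1\sqrt{1+W^{-2}}.$$

If $R(\zeta)\ge2$, we also have $X\le2$. So $X\in[X_-,X_+]$ at every admissible point. Furthermore, $X\ge2$ if $W\le W'$, and $X\le\gamma_2$ if $W\ge W''$.

By (3.10), $\tilde\zeta=(1+O(\Omega))\zeta$ and $\tilde w=Gw$, where

$$G=1-\tau_nX(1-X)(1+O(\Omega)).$$

Take $\Omega$ so small that the last factor lies in $[1/2,2]$. Then $1/2\le G\le G_+$. Moreover $G\ge1+\tau\ge1+c_1$ if $W\le W'$, and $G\le1-c_1$ if $W\ge W''$. Since $\tilde W=(1+O(\Omega))GW$, parts (i) and (ii) follow.

Finally, fix $\Omega$ and let $R(\zeta)\le1$. Then $\chi_ns(\zeta)^{m-1}=XtR(\zeta)^\alpha=O(|\zeta|^\alpha)$, and

$$\tilde\zeta=\zeta-i\vartheta\zeta\left[\frac{s(\zeta')}{s(\zeta)}\right]^{m-1}\left[1+\frac{\mu(|\zeta'|)}{i\Omega}\right]\left[\frac{\zeta'}\zeta\right].$$

Each of the three bracketed factors is $1+O(|\zeta|^\alpha)$, and $\vartheta=O(|\zeta|^\alpha)$. This proves (iii). □

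**Theorem 3.2.** *Let $0<\nu\le1\le m$ with $(\nu,m)\ne(1,1)$, and fix $\delta,\ell,\eta,\tau$. For problem (3.6) there is $c_0>0$, depending only on these numbers, with the following property.*

*Let $f(x)=\rho x$, and let the remaining parameters satisfy (A3) and (A4). Let $u\in\mathbb C\times\mathbb R$ have both components nonzero. If $\Lambda$ is sufficiently large in terms of $u$ and the parameters, then Algorithm 3.1 with $x_1=\Lambda u$ and any $x_0$ satisfies*

$$\min\{\|x_n-p\|,\|q_n-p\|,\|y_n-p\|\}\ge c_0\bigl((1-\rho)\varphi_n\bigr)^{\nu/(2m-\nu)}\qquad\forall n\ge1.$$

*Proof.* Write $q_n-p=(\zeta_n,w_n)$, $\zeta_n=a_ne^{i\phi_n}$, $W_n=W(q_n-p)$ and $\tilde W_n=W(v_n-p)$. Set

$$\beta_n=(1-\rho)\varphi_n,\qquad B=8QK_0,\qquad b_n=(\beta_n/B)^{1/\lambda}.$$

Since $x_{n+1}=(1-\beta_n)v_n$,

$$q_{n+1}-p=(1-\beta_n)(v_n-p)+\beta_n(1,1)+\xi_n,\qquad \|\xi_n\|\le\varepsilon_{n+1}=o(\beta_n). \tag{3.11}$$

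Choose $n_0$ so that, for $n\ge n_0$, the quantities $b_n$, $\varepsilon_{n+1}/\beta_n$ and $\varepsilon_n/b_n$ are as small as required below. These requirements do not involve the starting point. We prove $a_n\ge b_n$ through four claims.

Call $n$ *regular* if $q_n-p$ is admissible and $|W_{n+1}/\tilde W_n-1|\le c_1/4$. Let $I=[W_-,W_+]$.

**Claim 1.** *If $n$ is regular and $W_n\in I$, then $W_{n+1}\in I$. Consecutive regular indices starting from $1$ bring $W_n$ into $I$ within a number of steps bounded in terms of $|\log W_1|$.*

By Lemma 3.3(ii), a regular index has $1/4\le W_{n+1}/W_n\le2G_+$. This ratio is at least $1+c_1/8$ if $W_n\le W'$, and at most $1-c_1/4$ if $W_n\ge W''$. Invariance follows from $W_-=W'/4$ and $W_+=2G_+W''$. Outside $I$, the sequence moves geometrically towards $I$ and cannot jump over it.

**Claim 2.** *If $n\ge n_0$, $W_n\in I$ and $a_n\ge b_n$, then $n$ is regular and $a_{n+1}\ge\frac34a_n$.*

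By the definition of $W$ and Lemma 3.3(i), the two components of $v_n-p$ have absolute values at least $\frac78b_n$ and $cb_n^{1+\alpha}$, respectively. Since $\beta_n=Bb_n^{1+2\alpha}$, passing from $v_n-p$ to $q_{n+1}-p$ multiplies each component by $1+O(b_n^\alpha)$. The claim follows from (3.8) and Lemma 3.3(i).

**Claim 3.** *There is $n_1\ge n_0$ such that, for large $\Lambda$, we have $W_{n_1}\in I$, and for all $n\le n_1$ the point $q_n-p$ is admissible and $a_n\ge2b_n+\varepsilon_n$.*

As $\Lambda\to\infty$, $W_1$ tends to a positive finite limit, uniformly in $x_0$. Choose $n_1\ge n_0$ larger than the corresponding entrance time in Claim 1.

Induction using Lemma 3.3(i) and (3.11) gives $|\zeta_n|,|w_n|\ge c\Lambda$ for $n\le n_1$ and large $\Lambda$. These points are therefore admissible, and $s=1$ at them and at the points $v_n-p$. The factor $1-\beta_n$ then cancels in $W$, so $W_{n+1}/\tilde W_n=1+O(1/\Lambda)$ for $n<n_1$. These indices are regular, and Claim 1 applies.

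**Claim 4.** *For all $n\ge n_1$, we have $a_n\ge b_n$ and $W_n\in I$.*

By Claims 1 and 2, it suffices to rule out a first index $N>n_1$ with $a_N<b_N$. Suppose there is one, and put $a=b_N$ and $\beta=\beta_N=Ba^\lambda$.

Let $j-1$ be the last index in $[n_1,N)$ with $a_{j-1}\ge2a$. It exists by Claim 3. Claim 2 gives $a_j\ge\frac32a$, so $j<N$. For $j\le n<N$, monotonicity of the weights gives

$$a\le b_n\le a_n<2a,\qquad\text{hence}\qquad \beta\le\beta_n\le Q\beta .$$

Since $a\le b_{n_0}$ is small, Lemma 3.3(iii) applies to these indices. With (3.11), it gives

$$\zeta_{n+1}=(1-i\vartheta_n)\zeta_n+\beta_n+E_n,\qquad |E_n|\le K_0Qa^\lambda+4a\beta_n+\varepsilon_{n+1}\le\frac{\beta_n}4 .$$

Take the component along $\zeta_n$, and then the argument. As $\vartheta_n=O(a^\alpha)$ and $\beta_n/a_n=O(a^{2\alpha})$, we obtain

$$a_{n+1}-a_n\ge\beta_n\left(\cos\phi_n-\tfrac14\right),\qquad \phi_{n+1}=\phi_n-\vartheta_n+O(a^{2\alpha})\pmod{2\pi}. \tag{3.12}$$

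Let $\vartheta_*=X_+t\Omega(2k_0\Omega a)^\alpha$, and represent $\phi_n$ in $[-\pi,\pi]$. By Lemma 3.3 and (3.5),

$$\vartheta_n\le\vartheta_*\ \text{ if }|\phi_n|\le\pi/4,\qquad \vartheta_n\ge16JQ\vartheta_*\ \text{ if }|\phi_n|\ge\pi/3 .$$

Define the corrected radius

$$V_n=a_n+\frac{\beta}{8J\vartheta_*}\Psi(\phi_n).$$

Taylor's formula and (3.12) give

$$V_{n+1}-V_n\ge\beta_n\left(\cos\phi_n-\tfrac14\right)-\frac{\beta\vartheta_n}{8J\vartheta_*}\Psi'(\phi_n)-K\beta a^\alpha .$$

The first two terms on the right have the following lower bounds.

| Range of $\lvert\phi_n\rvert$ | First term | Second term |
|---|---|---|
| $[0,\pi/4]$ | $\beta/4$ | $-\beta/8$ |
| $[\pi/4,\pi/3]$ | $\beta/4$ | $0$ |
| $[\pi/3,\pi]$ | $-5Q\beta/4$ | $2Q\beta$ |

Their sum is always at least $\beta/8$. Since $a$ is small, $V_N\ge V_j$. Also $|V_n-a_n|=O(a^{1+\alpha})\le a/8$ for $j\le n\le N$. Therefore $a_N\ge a_j-a/4\ge\frac54a$, a contradiction. This proves Claim 4.

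We now have $a_n\ge b_n$ for every $n$. Lemma 3.3(i) gives $\|y_n-p\|\ge\frac78b_n$. Claim 3 and the choice of $n_0$ give $\|x_n-p\|\ge a_n-\varepsilon_n\ge b_n/2$. The theorem follows with $c_0=\frac12B^{-1/\lambda}$. □

**Remark 3.2.** For $C=\mathbb R^3$, Step 2 coincides with the extragradient step and with Tseng's step [15], under the classical test $\chi\|Mq-My\|\le\gamma\|q-y\|$. Theorem 3.2 therefore also covers their viscosity and Mann versions when backtracking restarts from $\delta$.

### 3.4. Weights that follow the step sizes

For $m=1$, the loss can be reduced by measuring time with the accumulated step size. Weights of this kind appear in [10] for a different scheme. The proof combines Tikhonov regularization with the relative error viewpoint of [16].

**Theorem 3.3.** *Let $M$ be monotone and satisfy (A1) with $\nu<1$. Suppose that (VIP) has a solution $p$, and that $\|y-y'\|\le H\|g-g'\|$ whenever $g\in\mathcal Ay$ and $g'\in\mathcal Ay'$. Run Algorithm 3.1 with $f=0$, $\varepsilon_n=0$, $\tau_n=1$ and*

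$$\varphi_n=\frac{2\chi_n}{\Sigma_n+2\chi_n},\qquad \Sigma_n=\delta+\sum_{j<n}\chi_j .$$

*Then $x_n\to p$ and $\min_{n\le N}\|x_n-p\|=O(N^{-\nu})$.*

*Proof.* Condition (A2) holds with $m=1$, and $q_n=x_n$. Define $p_n$ by $g_n^*:=-2p_n/\Sigma_n\in\mathcal Ap_n$. Monotonicity gives $\|p_n\|\le\|p\|$, and so $\|p_n-p\|\le2H\|p\|/\Sigma_n$. In the identity

$$(g_n^*-g_{n+1}^*)+\frac2{\Sigma_{n+1}}(p_n-p_{n+1})=-\frac{2\chi_n}{\Sigma_n\Sigma_{n+1}}p_n,$$

the two terms on the left have nonnegative inner product. Hence $\|p_{n+1}-p_n\|\le2H\|p\|\chi_n/(\Sigma_n\Sigma_{n+1})$.

Apply (2.1) at $p_n$ with $\Delta=\chi_n(g_n-g_n^*)$. By Lemma 3.1(i),

$$\left(1+\frac{2\chi_n}{\Sigma_n}\right)^2\|x_{n+1}-p_n\|^2\le\|x_n-p_n\|^2+\left(\gamma d_n+\frac{2\chi_n\|p\|}{\Sigma_n}\right)^2-d_n^2 .$$

Put $U_n=\Sigma_n\|x_n-p_n\|$, and note that $\chi_n\le\Sigma_n$. If $(1-\gamma)d_n\ge2\chi_n\|p\|/\Sigma_n$, then

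$$U_{n+1}\le\left(1-\frac{\chi_n}{3\Sigma_n}\right)U_n+2H\|p\|\frac{\chi_n}{\Sigma_n}\le\max\{U_n,6H\|p\|\}.$$

Otherwise $d_n\le K/\Sigma_n$ and $\|g_n\|\le2d_n/\chi_n\le K/\Sigma_n$. Then $y_n$, $z_n$ and $x_{n+1}$ all lie within $K/\Sigma_n$ of $p$, so $U_{n+1}\le K$.

Thus $\{U_n\}$ is bounded and $e_n\le K/\Sigma_n$. Lemma 3.1(iii) gives $\chi_n\ge ce_n^{(1-\nu)/\nu}$. Either $\Sigma_n\to\infty$ or $\chi_n\to0$, and in both cases $e_n\to0$. Finally, $e=\min_{n\le N}e_n$ satisfies $c(N-1)e^{1/\nu}\le e\Sigma_N\le K$. □

By Lemma 3.2, this theorem applies to our example with $m=1$. For $\nu=1/2$, the weights $1/(n+1)$ give an error of exact order $N^{-1/3}$ from the starting points of Theorem 3.2. On the same problem, the weights above give a best error of $O(N^{-1/2})$.

## 4. Applications to parameter choice and line search cost

In this section, "the example" means a run as in Theorem 3.2.

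**Corollary 4.1.** *Let $(\nu,m)\ne(1,1)$.*

(i) *If $\varphi_n=(n+1)^{-\sigma}$ with $0<\sigma\le1$, then (A1)–(A4) imply $\|x_n-p\|=O(n^{-\sigma\nu/(2m-\nu)})$. The example has exactly this order.*

(ii) *For any weights satisfying (A4), the example has $\sum\|x_n-p\|^\lambda=\infty$. Its error is therefore not $O(n^{-b})$ for any $b>\nu/(2m-\nu)$.*

(iii) *The example satisfies $\operatorname{res}(y_n)\ge c\varphi_n^{m\nu/(2m-\nu)}$ for all $n$. This exponent tends to $\nu/2$ as $m\to\infty$.*

*Proof.* Part (i) combines Theorems 3.1 and 3.2. Parts (ii) and (iii) follow from Theorem 3.2, using $\sum\varphi_n=\infty$ and (A2), respectively. □

It is noted in [4, Remark 3.5] that the Armijo versions need several projections per iteration. Each trial costs one projection onto $C$ and one evaluation of $M$, and the trials can now be counted.

**Corollary 4.2.** *Let $\nu<1$ and $\varphi_n=1/(n+1)$. Under (A1)–(A4), the number of trials made before $\|q_n-p\|\le\epsilon$ first holds is*

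$$O\bigl(\epsilon^{-(2m-\nu)/\nu}\log(1/\epsilon)\bigr)\qquad(\epsilon\downarrow0).$$

*The example attains this order.*

*Proof.* Iteration $n$ makes $1+\log(\delta/\chi_n)/\log(1/\ell)$ trials. By Theorem 3.1, $O(\epsilon^{-\lambda})$ iterations suffice. While $e_n>\epsilon$, Lemma 3.1(iii) gives $\chi_n\ge c\epsilon^\kappa$. This proves the upper bound.

In the example, at least $c\epsilon^{-\lambda}$ iterations are needed. Lemma 3.3(i) and Theorem 3.1 give $\chi_n\le Ka_n^\kappa\le Kn^{-\kappa/\lambda}$. Since $\kappa>0$, every sufficiently late iteration makes at least $c\log n$ trials. □

**Remark 4.1.** Without anchoring and inertia, (3.4) becomes $e_{n+1}\le e_n-ce_n^\lambda$. For $\lambda>1$ this gives $e_n=O(n^{-\nu/(2m-2\nu)})$. On the example, every choice allowed by (A4) thus has a smaller convergence exponent than the plain Armijo method.

## 5. Conclusions

For Hölder pseudomonotone problems with an error bound and $(\nu,m)\ne(1,1)$, the Armijo algorithms of [4] with $f(x)=\rho x$ have the sharp exponent $\nu/(2m-\nu)$. No admissible inertia or nonincreasing prescribed weights improve it. When $m=1$, assuming monotonicity and a Lipschitz inverse does not improve it either, although step-dependent weights then give a better best-iterate rate.

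The lower bound leaves three cases open: monotone operators when $m>1$, prescribed weights that are not nonincreasing, and a bound valid from every starting point.
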